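\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 10in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Optimal Scaling for the Truncated and Normalized Laplace Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private answer to a numeric query can be kept within a valid range by conditioning the Laplace distribution on that range. The scale of the noise must then grow to preserve privacy. Croft, Sack and Shi characterized the least admissible scale, for a range with $n$ finite gaps, as the largest of $3n+2$ lower bounds.

We give a short, self-contained proof of a stronger form of this theorem. It rests on two facts about the normalizing integral: its logarithmic slope is steepest at an endpoint of the range, and increasing the scale replaces it by an average of its own translates. We also treat their theorem for a half-line, which uses a data-dependent scale given by the Lambert $W$ function. That theorem is false as a privacy statement. We give a short proof that their scale is optimal for the inequality from which it was derived, and we determine the optimum for the full guarantee.
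\end{abstract}

\section{Introduction}

Differential privacy \cite{dmns} limits what a released statistic can reveal about one record of a database. For a numeric query, the usual way to achieve it is to add Laplace noise of scale $\Delta F/\epsilon$, where $\Delta F$ is the sensitivity of the query and $\epsilon$ is the privacy parameter. If some responses are publicly known to be impossible, one may delete them from the distribution and normalize what remains. The normalization depends on the true response, so the scale has to be chosen anew.

Croft, Sack and Shi \cite{css} asked for the least scale that works. Their general answer \cite[Theorem 2]{css} covers any number of finite excluded intervals. Its proof compares first and second derivatives within each valid interval, treats pairs of responses on opposite sides of an excluded interval separately, and chains the two kinds of estimate. Their result for a half-line \cite[Theorem 1]{css} rests on six further lemmas about the branches of the Lambert $W$ function. Our numbering and comments refer to the arXiv preprint of that paper.

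We simplify the general theorem by studying the normalizing integral on the whole real line, including the points that cannot be true responses. One derivative then controls every pair of responses, and one convolution identity compares any two scales. For the half-line, we replace the differentiation of Lambert $W$ expressions by the observation that certain intervals are nested.

\subsection{Contributions}

Our three theorems are numbered to match those of \cite{css}. No result of that paper is used in their proofs.

\begin{itemize}
\item We prove the general optimal scaling theorem in full (Theorem \ref{th:finite}), using only Lemmas \ref{lem:tail}, \ref{lem:endpoint} and \ref{lem:monotone}. The proof also shows that the $n$ bounds for pairs across an excluded interval are redundant. The cost of computing the optimum drops from quadratic to linear in $n$ (Theorem \ref{th:algorithm}).

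\item Theorem 1 of \cite{css} cannot be proved as stated, because its mechanism is not differentially private. We prove its claims of feasibility, monotonicity and optimality for the boundary inequality used there, show why privacy fails, and give the correct optimum (Lemma \ref{lem:lambert} and Theorem \ref{th:half}).

\item When some excluded interval is infinite, we show that the best uniform scale is exactly $2\Delta F/\epsilon$, so that no numerical search is needed (Corollary \ref{cor:arbitrary}).
\end{itemize}

\section{Literature Review}

The statistical properties of the truncated Laplace mechanism were studied by Liu \cite{liu}. That the scale $2\Delta F/\epsilon$ always suffices follows from the argument of McSherry and Talwar for the exponential mechanism \cite{mt}. This is recorded for bounded ranges in \cite{liugg} and for a half-line in \cite{mm}.

Apart from \cite{css}, the closest work is that of Holohan, Antonatos, Braghin and Mac Aonghusa \cite{habm}, who treat a single bounded interval under the ordinary definition of differential privacy. They reduce the problem to a ratio of normalizing integrals by the triangle inequality. They then show by direct differentiation that this ratio is worst at an endpoint and is monotone in the scale, and they find the scale by bisection. We follow the same outline. Their calculations use the explicit integral over one interval, and do not cover a range with gaps.

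The guarantee in \cite{css} scales with the distance between true responses. It is an instance of metric or Lipschitz privacy \cite{cabp,khp}, where it is standard to check privacy through a derivative of the log-density. The derivative condition that we use appears in \cite[Lemma 7]{css}. The convolution identity is the classical self-decomposability of the Laplace distribution, which Koufogiannis, Han and Pappas used for the gradual release of private data \cite[Theorem 10]{khp}. Our addition is to apply these tools to the normalizing integral across the gaps.

\section{Preliminaries}

Throughout, $\eta=\epsilon/\Delta F$, and $k_\sigma(x)=e^{-|x|/\sigma}/(2\sigma)$ is the Laplace density of scale $\sigma>0$.

\subsection{Constraints and Normalization}

The valid range $S\subseteq\mathbb{R}$ is a nonempty finite union of disjoint closed intervals of positive length, called \textbf{spans}. The components of $\mathbb{R}\setminus S$ are the \textbf{constraints}, and the boundary points of $S$ are the \textbf{endpoints}. Spans and constraints may be infinite. As in \cite{css}, every point of $S$ is a possible true response.

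For every real $t$, valid or not, put
\[
A_\sigma(t)=\int_{S\cap(-\infty,t]}k_\sigma(x-t)\,dx,\qquad
B_\sigma(t)=\int_{S\cap[t,\infty)}k_\sigma(x-t)\,dx,
\]
\[
Z_\sigma=A_\sigma+B_\sigma>0,\qquad
w_\sigma=\frac{B_\sigma-A_\sigma}{B_\sigma+A_\sigma}\in[-1,1].
\]
These functions are continuous in $t$ and $\sigma$. We drop the subscript when $\sigma$ is fixed. The masses removed to the left and right of $t$ are $L=\frac12-A$ and $R=\frac12-B$. Differentiating $Z(t)=\int_S k_\sigma(x-t)\,dx$ under the integral gives $\sigma Z'=B-A$, that is,
\begin{equation}\label{eq:slope}
(\log Z_\sigma)'=w_\sigma/\sigma .
\end{equation}

\subsection{The Generalized Privacy Guarantee}

A \textbf{schedule} assigns a scale $\sigma(t)>0$ to each $t\in S$. It is \textbf{uniform} if it is constant. Given the true response $t$, the mechanism draws its output from the density
\[
p_t(x)=\frac{k_{\sigma(t)}(x-t)}{Z_{\sigma(t)}(t)},\qquad x\in S.
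\]

\begin{definition}[{\cite[Section 3.4]{css}}]
A schedule satisfies the \textbf{privacy guarantee} if
\begin{equation}\label{eq:guarantee}
p_s(x)\le e^{\eta|s-t|}\,p_t(x)\qquad\text{for all } s,t,x\in S .
\end{equation}
\end{definition}

In the notation of \cite{css}, $|s-t|=i\Delta F$ and the factor is $e^{i\epsilon}$, for real $i\ge0$. Adjacent databases have $|s-t|\le\Delta F$, so Formula \eqref{eq:guarantee} implies $\epsilon$-differential privacy. Optimality is measured against this guarantee, both there and here. The ordinary definition is weaker and can admit a smaller scale \cite{habm}.

\subsection{Worst Case Analysis}

The first observation is made in \cite[Section 3.5]{css} for the case where all constraints are finite. One infinite span is enough for it.

\begin{lemma}\label{lem:tail}
If $S$ is unbounded and $\sigma(s)>\sigma(t)$, then $p_s(x)/p_t(x)\to\infty$ as $|x|\to\infty$ in $S$. Hence only uniform schedules can satisfy the guarantee on an unbounded range.
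\end{lemma}

\begin{proof}
The logarithm of the ratio is $\bigl(1/\sigma(t)-1/\sigma(s)\bigr)|x|+O(1)$.
\end{proof}

For a uniform scale, define
\[
M(\sigma)=\sup_{t\in\mathbb{R}}\,\bigl|(\log Z_\sigma)'(t)\bigr|=\frac1\sigma\sup_{t\in\mathbb{R}}|w_\sigma(t)|,
\qquad
\Lambda(\sigma)=\frac1\sigma+M(\sigma).
\]

\begin{lemma}\label{lem:endpoint}
The supremum of $|w_\sigma|$ is attained at an endpoint, unless $S=\mathbb{R}$, in which case $w_\sigma=0$. A uniform scale $\sigma$ satisfies the guarantee if and only if $\Lambda(\sigma)\le\eta$.
\end{lemma}

\begin{proof}
As $t$ moves rightward within a span, it recedes from all the removed points on its left and approaches all those on its right. So $L$ is nonincreasing and $R$ is nondecreasing, which makes $w$ nonincreasing. Within a constraint the same reasoning applies to the valid points: $A$ is nonincreasing and $B$ is nondecreasing, which makes $w$ nondecreasing. Thus $w$ is monotone on each span and each constraint. It is constant on an infinite constraint, where $A$ or $B$ vanishes, and it tends to $0$ along an infinite span, where $L,R\to0$. This proves the first claim.

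For $s,t,x\in S$ we have $|x-t|-|x-s|\le|s-t|$, with equality at $x=s$. Therefore
\[
\max_{x\in S}\,\log\frac{p_s(x)}{p_t(x)}=\frac{|s-t|}{\sigma}+\log Z(t)-\log Z(s),
\]
and the guarantee is equivalent to
\[
|\log Z(t)-\log Z(s)|\le(\eta-1/\sigma)\,|s-t|\qquad\text{for all }s,t\in S.
\]
If $M(\sigma)\le\eta-1/\sigma$, this holds by the mean value theorem on $\mathbb{R}$. Conversely, if it holds, letting $s\to t$ within a span gives $|(\log Z)'|\le\eta-1/\sigma$ on $S$. By the first claim, $M(\sigma)\le\eta-1/\sigma$.
\end{proof}

\subsection{Motivating Example}\label{sec:example}

Lemma \ref{lem:endpoint} reduces privacy to the inequalities $(1\pm w_\sigma(b))/\sigma\le\eta$ at the endpoints $b$. We will also need to know that increasing $\sigma$ preserves privacy. This cannot be checked one inequality at a time, as is attempted in \cite[Lemma 8]{css}. For $S=(-\infty,-10^4]\cup[-1,0]\cup[1,\infty)$,
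\[
\frac{1-w_\sigma(0)}{\sigma}=\frac2\sigma\cdot\frac{1-e^{-1/\sigma}+e^{-10^4/\sigma}}{1+e^{-10^4/\sigma}}
\]
is about $2\cdot10^{-6}$ at $\sigma=10^3$ and about $5\cdot10^{-5}$ at $\sigma=10^4$. Lemma \ref{lem:monotone} therefore works with the supremum $M$ directly.

\section{Optimal Scales by Constraint Configuration}

We take the three classes of constraints in the order of \cite{css}. Sections \ref{sec:finite} and \ref{sec:arbitrary} do not depend on Section \ref{sec:half}.

\subsection{Single Infinite Constraint}\label{sec:half}

After a translation and possibly a reflection, $S=[0,\infty)$. In this subsection we measure responses and scales in units of $\Delta F/\epsilon$, so that $\eta=1$. The inequality analyzed in \cite[Section 4.1]{css} is the case $x=0$, $s\le t$ of the guarantee:
\begin{equation}\label{eq:boundary}
p_s(0)\le e^{t-s}p_t(0)\qquad\text{for all }0\le s\le t.
\end{equation}
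We call it the \textbf{boundary inequality}. Put
\[
\Phi(t,\sigma)=\sigma\,(2e^{t/\sigma}-1)\,e^{-t}.
\]
Since $Z_\sigma(t)=1-\frac12e^{-t/\sigma}$, we have $p_t(0)=e^{-t}/\Phi(t,\sigma(t))$. So Formula \eqref{eq:boundary} says exactly that $\Phi(t,\sigma(t))$ is nonincreasing in $t$.

Let $g(y)=ye^{-y}$, which rises strictly from $0$ to $1/e$ on $[0,1]$ and then falls strictly to $0$. For $0<z\le1/e$, the solutions of $g(y)=z$ are $-W_0(-z)\le1\le-W_{-1}(-z)$. This is the definition of the two real branches of the Lambert function \cite{lambert}, and it is all that we use about them. In our units, the schedule of \cite[Theorem 1]{css} is
\[
\sigma_W(0)=c=\frac{-1}{e\,W_0(-1/(2e))}\approx1.586,\qquad
\sigma_W(t)=\frac{t}{-W_j(-2g(a))-a},\quad a=a(t)=\frac{g(t)}{c},
\]
with $j=0$ for $0<t\le1$ and $j=-1$ for $t>1$.

\begin{lemma}\label{lem:lambert}
For $t>0$, the set $I_t=\{\sigma>0:\Phi(t,\sigma)\le c\}$ is an interval $[\ell(t),u(t)]$, and $\Phi(t,\sigma)=c$ exactly at its ends. The ends are continuous in $t$, they coincide exactly when $t=1$, and $\ell(t)\le t\,\ell(1)$. The schedule $\sigma_W$ equals $u$ on $(0,1]$ and $\ell$ on $[1,\infty)$, and it is continuous and strictly decreasing on $[0,\infty)$.
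\end{lemma}

\begin{proof}
With $y=a+t/\sigma$, the inequality $\Phi(t,\sigma)\le c$ rearranges to $2g(a)\le g(y)$, and the cases of equality correspond. The choice of $c$ says that $a(1)<1$ and $2g(a(1))=1/e$. For $t\ne1$ we have $0<a(t)<a(1)$, and so $2g(a)<1/e$. Hence $g(y)=2g(a)$ has roots $y_-\le1\le y_+$, continuous in $t$ and equal exactly when $t=1$. Both exceed $a$, since $a<1$ and $g(a)<2g(a)$. Thus
\[
\ell(t)=\frac{t}{y_+-a}\le\frac{t}{1-a(1)}=t\,\ell(1),\qquad u(t)=\frac{t}{y_--a},
\]
and these are the two formulae for $\sigma_W$. As $t\to0$ we have $t/u(t)=y_--a\to0$, so $\Phi(t,u(t))=c$ gives $u(t)\to c$. Only monotonicity remains.

For fixed $\sigma$, the function $e^t\,\partial_t\Phi=\sigma-2(\sigma-1)e^{t/\sigma}$ is either positive or strictly decreasing in $t$. So $\Phi(s,\sigma)>\min\{\Phi(1,\sigma),\Phi(t,\sigma)\}$ whenever $s$ is strictly between $1$ and $t$. As $\Phi(1,\sigma)\ge c$ for every $\sigma$, it follows that $I_s$ lies in the interior of $I_t$. The intervals therefore expand strictly as $t$ moves away from $1$, so $u$ decreases strictly on $(0,1)$ and $\ell$ decreases strictly on $(1,\infty)$.
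\end{proof}

\begin{theorem}\label{th:half}
Let $S$ be a half-line.
\begin{enumerate}
\item[(a)] The schedule $\sigma_W$ satisfies the boundary inequality with equality for every pair. In particular, it satisfies the guarantee at $x=0$ for both orders of the pair.
\item[(b)] It is optimal among schedules $\tau$ that satisfy the boundary inequality. If $\tau$ is continuous, then $\tau\ge\sigma_W$ everywhere. If $\tau$ is nonincreasing and $\tau\le\sigma_W$ everywhere, then $\tau=\sigma_W$.
\item[(c)] The mechanism with schedule $\sigma_W$ is not differentially private for any finite privacy parameter. The schedules that satisfy the guarantee are exactly the uniform ones of scale at least $2\Delta F/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:lambert}, $\Phi(t,\sigma_W(t))=c$ for all $t\ge0$.

(b) The function $H(t)=\Phi(t,\tau(t))$ is nonincreasing and $H(1)\ge c$. So for $0<t\le1$, the point $\tau(t)$ is outside the interior of $I_t$.

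Let $\tau$ be continuous. Since $\ell(t)\to0$ as $t\to0$, we have $\tau>\ell$, and hence $\tau\ge u$, near $0$. As $\tau$ cannot cross the midpoint of $I_t$ for $0<t<1$, we get $\tau\ge\sigma_W$ on $(0,1)$, and by continuity on $[0,1]$. If $\tau(t)<\sigma_W(t)=\ell(t)$ for some $t>1$, then $\tau(s)=\sigma_W(s)$ for some $s\in[1,t)$. This gives $H(s)=c<H(t)$, a contradiction.

Now let $\tau\le\sigma_W$ be nonincreasing. Then $c\le H(1)\le H(0)=\tau(0)\le c$. So $\tau(0)=c$ and $\tau(t)\in I_t$ for all $t>0$, which forces $\tau=\ell=\sigma_W$ on $[1,\infty)$. For $0<t<1$, the point $\tau(t)$ is an end of $I_t$. It is the upper end, because $\tau(t)\ge\tau(1)=\ell(1)>\ell(t)$.

(c) Since $\Delta F>0$, some adjacent databases have responses $s<t$. Then $\sigma_W(s)>\sigma_W(t)$, so by Lemma \ref{lem:tail} the ratio of the probabilities that they give to $[x,\infty)$ tends to infinity with $x$. The same lemma excludes every nonuniform schedule from the guarantee. For a uniform one, $w_\sigma(0)=1$ gives $\Lambda(\sigma)=2/\sigma$, and Lemma \ref{lem:endpoint} applies.
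\end{proof}

The error in \cite{css} lies in its Section 3.5, which places the worst output at the boundary and overlooks the infinite valid tail. We also note that the pointwise bound in (b) needs continuity. The schedule equal to $20$ on $[0,2)$ and to $1.1$ on $[2,\infty)$ satisfies the boundary inequality, whereas $\sigma_W(2)\approx1.17$.

\subsection{Arbitrary Finite Constraints}\label{sec:finite}

\begin{lemma}\label{lem:monotone}
The function $\Lambda$ is continuous and strictly decreasing, and $1/\sigma\le\Lambda(\sigma)\le2/\sigma$.
\end{lemma}

\begin{proof}
The bounds hold because $|w|\le1$. Continuity holds because, by Lemma \ref{lem:endpoint}, the supremum may be taken over finitely many fixed points. Let $\tau>\sigma$ and $\theta=\sigma^2/\tau^2\in(0,1)$. The Fourier transform of $k_\sigma$ is $1/(1+\sigma^2\xi^2)$, and
\[
\frac{1}{1+\tau^2\xi^2}=\Bigl(\theta+\frac{1-\theta}{1+\tau^2\xi^2}\Bigr)\frac{1}{1+\sigma^2\xi^2}.
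\]
So $k_\tau=\theta k_\sigma+(1-\theta)\,k_\tau*k_\sigma$. Convolving with the indicator function of $S$ gives
\[
Z_\tau=\theta Z_\sigma+(1-\theta)\,k_\tau*Z_\sigma .
\]
Since $Z_\sigma'$ is bounded, we may differentiate under the integral. Using $|Z_\sigma'|\le M(\sigma)Z_\sigma$ on all of $\mathbb{R}$, we obtain
\[
|Z_\tau'|\le\theta|Z_\sigma'|+(1-\theta)\,k_\tau*|Z_\sigma'|\le M(\sigma)Z_\tau .
\]
Hence $M(\tau)\le M(\sigma)$ and $\Lambda(\tau)<\Lambda(\sigma)$.
\end{proof}

Suppose now that there are $n$ constraints, all finite, and hence $n+1$ spans. Theorem 2 of \cite{css} concerns the following $3n+2$ conditions on a uniform scale $\sigma$:
\begin{enumerate}
\item[(i)] for each span, $1-w_\sigma\le\eta\sigma$ on that span;
\item[(ii)] for each span, $1+w_\sigma\le\eta\sigma$ on that span;
\item[(iii)] for each constraint $(b,b')$, $p_{b'}\le e^{\eta(b'-b)}p_b$ on $S$.
\end{enumerate}
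Since $1-w=(1-2L)/(1-L-R)$, condition (i) is the inequality of their Lemma 7, and (ii) is its reflection. Condition (iii) is the inequality of their Lemma 9. The \textbf{lower bound} given by a condition is the threshold beyond which it always holds, that is, the supremum of the scales at which it fails. (Section \ref{sec:example} shows that a single condition may also hold at some smaller scales.)

\begin{theorem}\label{th:finite}
Suppose that there are $n$ constraints, all finite, and let $\sigma^*$ be the largest of the $3n+2$ lower bounds. A schedule satisfies the guarantee for all pairs of true responses if and only if it is uniform with $\sigma\ge\sigma^*$. Moreover, $\sigma^*$ is the unique solution of $\Lambda(\sigma)=\eta$, it is unchanged if the $n$ bounds from (iii) are omitted, and $\Delta F/\epsilon\le\sigma^*<2\Delta F/\epsilon$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tail}, only uniform schedules need be considered. Both $A$ and $B$ are positive, so $|w|<1$ at every endpoint and $\Lambda(2/\eta)<\eta\le\Lambda(1/\eta)$. By Lemma \ref{lem:monotone}, the equation $\Lambda(\sigma)=\eta$ has a unique solution $\sigma_0$, and it lies in $[1/\eta,2/\eta)$. By Lemma \ref{lem:endpoint}, the guarantee holds exactly when $\sigma\ge\sigma_0$.

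By the same lemma, conditions (i) and (ii) together are equivalent to the guarantee, and the guarantee includes (iii). So, with or without (iii), the set of scales at which some condition fails is $(0,\sigma_0)$. Taking its supremum gives $\sigma^*=\sigma_0$.
\end{proof}

As in \cite{css}, we count an arithmetic operation or an evaluation of the exponential as one step.

\begin{theorem}\label{th:algorithm}
Given $n\ge1$ finite constraints in sorted order and $d\ge1$, a scale that satisfies the guarantee and is within $10^{-d}$ of $\sigma^*$ can be computed in $O\bigl(n\,(d+\log(1+\Delta F/\epsilon))\bigr)$ steps.
\end{theorem}

\begin{proof}
For consecutive endpoints $b<b'$, let $q=e^{-(b'-b)/\sigma}$, and let $\chi$ be $1$ if $[b,b']$ is a span and $0$ otherwise. Then
\[
A(b')=qA(b)+\chi\,\frac{1-q}{2},\qquad B(b)=qB(b')+\chi\,\frac{1-q}{2}.
\]
Also $A=\frac12$ at the first endpoint and $B=\frac12$ at the last. Two sweeps therefore evaluate $\Lambda(\sigma)$ in $O(n)$ steps. By Lemma \ref{lem:monotone} we may bisect $[1/\eta,2/\eta]$ until its length is at most $10^{-d}$, and return the upper end.
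\end{proof}

\subsection{Arbitrary Constraints}\label{sec:arbitrary}

\begin{corollary}\label{cor:arbitrary}
If some constraint is infinite, a uniform scale satisfies the guarantee if and only if $\sigma\ge2\Delta F/\epsilon$. If exactly one constraint is infinite, no other schedule satisfies it.
\end{corollary}

\begin{proof}
At the endpoint of an infinite constraint, $A$ or $B$ vanishes. So $|w|=1$ there and $\Lambda(\sigma)=2/\sigma$, and Lemma \ref{lem:endpoint} applies. With exactly one infinite constraint, $S$ is unbounded and Lemma \ref{lem:tail} applies.
\end{proof}

For ranges with exactly one infinite constraint, this settles the problem of optimal data-dependent scales left open in \cite[Section 4.3]{css}.

\subsection{Summary of Results}

Table \ref{table:summary} lists the least scale that satisfies the guarantee in each case.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
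\caption{Optimal scales under the guarantee of Formula \eqref{eq:guarantee}.}
\label{table:summary}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Infinite constraints} & \textbf{Optimal scale} & \textbf{Optimal among}\\ \hline
None & The solution of $\Lambda(\sigma)=\epsilon/\Delta F$ & All schedules\\ \hline
One & $2\Delta F/\epsilon$ & All schedules\\ \hline
Two & $2\Delta F/\epsilon$ & Uniform schedules\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

With a uniform scale, the privacy loss per unit distance of the truncated and normalized Laplace mechanism is $1/\sigma$ plus the steepest logarithmic slope of the normalizing integral. That slope occurs at an endpoint and cannot grow when $\sigma$ does. These two facts give the optimal scaling theorem of Croft, Sack and Shi and a faster way to compute the optimum. On an unbounded range the guarantee does not allow the scale to depend on the data, and their Lambert $W$ schedule, although optimal for the boundary inequality, is not private. We have not determined the best data-dependent schedules on a bounded range.

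\end{document}
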